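# A Coin-Tossing Budget for Selecting Forecasts

Claude

*Autonomous unpublished manuscript*

*We determine how many fair coin tosses a rule needs in order to select forecasts as well as the best of K forecasters, when K is fixed and the errors are bounded and do not react to the selections. Excess total error of order √n, in probability, is attainable with h(n) tosses in the first n periods if and only if h(n) − log₂log₂n → ∞. Settling for order nˢ, with 1/2 < s < 1, saves nothing. Attaining order nˢ almost surely takes about (1 − s)log₂n tosses, and we give the exact condition.*

Foster and Vohra (1993) showed that by randomizing between two forecasts one obtains a third whose average error is asymptotically no larger than that of either. Results of this kind go back to Hannan (1957), and no deterministic selection rule achieves them (Cover 1965). Foster and Vohra view randomization as the price of assuming so little about nature. We ask how high that price is.

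The question comes from their Appendix. Their Mixing Method (MM) randomizes in every period, yet their proof drives all periods with a single uniform random variable $U$. How many binary digits of $U$ must have been read by period $n$? The probabilities of the best version of MM move in steps of order $n^{-1/2}$, which suggests $\frac12\log n$ digits. (Throughout, log is to base 2.) We show that another rule attains the same rate of convergence in probability with about $\log\log n$ digits, and that no rule can manage with fewer.

Several writers have economized on randomness in related problems. Kalai and Vempala (2005) reuse one random perturbation in all periods. The sampling argument of Newman (1991) reduces any rule to about $\log(Kn)$ tosses, for 0–1 errors and a fixed level of confidence. Cosson and Massoulié (2024) use about $2\log K$ tosses for task systems with $K$ states, but lose a factor of two in cost, which is too much here. Neyman and Okada (2000) and Budinich and Fortnow (2011) study limited randomness against an opponent who watches the play. We know of no earlier determination of the number of tosses needed when the errors are fixed in advance.

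Section 1 defines a budget of tosses. Section 2 describes our rule and settles the question for rates in probability. Section 3 modifies the rule to obtain guarantees that hold in all periods at once. The proofs are in the Appendix.

## 1. A DEFINITION OF BUDGET

There are $K\ge2$ forecasters $A_1,\dots,A_K$. Their errors in period $t$ form a vector $e_t\in[0,1]^K$. The sequence of errors is arbitrary but fixed in advance. In each period a rule $C$ selects a forecaster, incurs its error, and then sees $e_t$. With $T(A,n)$ the $n$ period average error of $A$, the *regret* of $C$ is

$$R(n)=n\{T(C,n)-\min_k T(A_k,n)\}.$$

Following Foster and Vohra, $C$ is *better* if $R(n)^+/n\to0$ in probability. It is *almost surely better* if this convergence is almost sure. The regret is *of order $n^s$ in probability* if for each $\delta>0$ there is a $c$ with $\Pr(R(n)>cn^s)\le\delta$ for all $n$. It is *of order $b(n)$ almost surely* if $\limsup R(n)/b(n)<\infty$ with probability one.

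Let $h$ be nondecreasing with nonnegative integer values. A rule has *budget* $h$ if its selection in period $n$ is a function of the past errors and the first $h(n)$ tosses of a fair coin. A budget *affords* a property if some rule with that budget has the property on every sequence of errors. Each of the $2^{h(n)}$ possible outcomes of the tosses is called a *ticket*. A ticket determines a deterministic rule for the first $n$ periods.

**Example 1.** Suppose that $h$ is bounded, and fix one ticket. In each period give error 1 to the forecaster it selects and 0 to the others. That ticket has regret at least $n/2$, so the rule is not better.

**Example 2.** Suppose that $K=2$ and, contrary to our assumption, nature sees the past selections. It gives error 1 to the forecaster more likely to be selected and 0 to the other. Each wrong guess at least halves the probability of the history, so there are at most $h(n)$ of them, and $R(n)\ge n/2-h(n)$. This familiar argument is why we assume that errors do not react to selections.

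## 2. THE TICKET METHOD

Our starting point is the exponential weights distribution $p_t$ on the forecasters. It is computed from past errors and satisfies, for all $n$,

$$\sum_{t\le n}p_t\cdot e_t\le\min_k\sum_{t\le n}e_t(k)+\sqrt{n\ln K}\tag{1}$$

(see Lemma 1). With only a few tickets, a distribution has to be rounded.

**The rounding step.** We are given a distribution $q$ and tickets with weights $w_i\in(0,1]$ that sum to $W$. Let $k^*$ maximize $q_k$. For each $k\ne k^*$ in turn, hand tickets to $A_k$ one at a time, stopping just before their weight would exceed $q_kW$. Call the shortfall $d_k$. Hand the remaining tickets to $A_{k^*}$.

The *bet* $q'$ is obtained from $q$ by moving probability $d_k/K^2$ from $k^*$ to each $k\ne k^*$. If there are no tickets, $q'=q$. Once the errors $e$ are revealed, let $z_i$ be the error of ticket $i$ minus $q\cdot e$. By Lemma 2,

$$\sum_i w_iz_i=K^2(q\cdot e-q'\cdot e)\le K.\tag{2}$$

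We call the left side the *rounding loss*. Nature can make it positive period after period. But by (2), whatever the tickets lose through rounding, the bet wins a fixed share of it. Other tickets can therefore profit by following the bet.

The Ticket Method (TM) has $r$ groups of $G$ tickets. In period $t$ it treats the groups $g=1,\dots,r$ in order.

1. Form $q_t^g$ by mixing $p_t$ with the current bets of groups $1,\dots,g-1$. Each bet has prior weight $1/(2r)$, and $p$ has the rest. The mixing weights are proportional to the prior weights times $\exp(-\text{total past error}/\sqrt t)$.
2. Give ticket $i$ of group $g$ the weight $w_i=1/(1+\exp(-x_i/\sqrt t))$, where $x_i$ is the sum of its past $z_i$.
3. Round $q_t^g$. This gives the selections of the group and its bet.

None of this is random. The coin only decides which ticket is followed. For every error sequence, every $t$ and every $\lambda>0$, we will show that

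$$\Pr\Big(R(t)>(\lambda+1+\sqrt{\ln K})\sqrt t\Big)\le\frac8\lambda+\frac{4K^2}{G}+\frac{\log t}{r}.\tag{3}$$

Roughly, harm done to early groups gives the later groups a lead. To spoil many groups at once, nature must keep doubling its effort, and there is time for only about $\log t$ doublings.

**Theorem 1.** *Fix $K\ge2$ and $1/2\le s<1$. A budget $h$ affords regret of order $n^s$ in probability if and only if*

$$h(n)-\log\log n\to\infty.$$

*When this holds, TM with restarts attains order $\sqrt n$, uniformly over error sequences.*

The condition does not involve $s$. The optimal rate costs no more tosses than any slower power of $n$.

For a known horizon $n$, (3) shows that $\log\log n+2\log(K/\delta)+O(1)$ tosses give regret $O((1/\delta+\sqrt{\ln K})\sqrt n)$ with probability $1-\delta$. We do not claim that this dependence on $K$ and $\delta$ is the best possible.

## 3. THE MODIFIED TICKET METHOD

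Under TM few tickets do badly at any one time, but they need not be the same few at different times. To keep most tickets safe in all periods we change the weights.

A *pool* has a horizon $n$ and an allowance $a$, with $\sqrt n\le a\le n/2$. Tickets may join it before any period. In each period it rounds a given distribution, with weights

$$w_i=\frac{u_i}{1+u_i},\qquad u_i=\exp(-a^2/n)\prod\Big(1+\frac an z_i\Big).$$

The product runs over the periods since ticket $i$ joined. A ticket is permanently *expelled* once the sum of its $z_i$ exceeds $3a$. Unless we say otherwise, it then follows $A_1$. The Modified Ticket Method puts all tickets in one pool that rounds $p_t$. It uses the least possible number of tosses, up to an additive constant.

**Theorem 2.** *Let $0<\delta<1/8$ and $4\sqrt{n\ln(2K/\delta)}\le b\le n/32$. The least number $H$ of tosses with which a rule can ensure $\Pr(\max_{t\le n}R(t)>b)\le\delta$ on every error sequence satisfies*

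$$\log\frac{Kn}{b\delta}-8\le H\le\log\frac{Kn}{b\delta}+4.$$

Restarting the pool at the powers of two tells us the cost of being better.

**Theorem 3.** *Fix $K\ge2$. A budget $h$ affords being better if and only if $h(n)\to\infty$. It affords being almost surely better if and only if $\sum_n 2^{-h(n)}/n<\infty$.*

It remains to consider almost sure rates. Call $b$ a *rate* if $b(n)=o(n)$ and, for large $n$, the ratio $b(n)/\sqrt n$ is nondecreasing and at least $\sqrt{\ln\ln n}$. The law of the iterated logarithm rules out regret $o(\sqrt{n\ln\ln n})$ for any budget.

Choose $m_0$ so that these conditions, and $b(n)\le n$, hold for $n\ge2^{m_0}$. Let $m_{j+1}$ be the least $m$ with $b(2^m)>2^{m_j}$. Put

$$y_m=\frac{2^m}{b(2^m)\,2^{h(2^m)}},\qquad Y_j=\max_{m_j\le m<m_{j+1}}y_m.$$

**Theorem 4.** *Fix $K\ge2$ and a rate $b$. A budget $h$ affords regret of order $b(n)$ almost surely if and only if $\sum_jY_j<\infty$.*

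Simple restarts would require $\sum_m y_m<\infty$. To reach the weaker condition we use two pools, one of which follows the bet of the other.

For $b(n)=n^s$ with $1/2<s<1$, the $m_j$ grow geometrically. Hence a budget of

$$(1-s)\log n+c\log\log\log n+O(1)$$

suffices exactly when $c>1$. For $b(n)=\sqrt{n\ln\ln n}$, a budget of $\frac12\log n+c\log\log\log n+O(1)$ suffices exactly when $c>1/2$. A power rate thus takes exponentially more tosses almost surely than in probability.

## APPENDIX

Three lemmas precede the proof of Theorem 1. The first is standard (see Cesa-Bianchi and Lugosi 2006, and Chernov and Zhdanov 2010).

**Lemma 1.** *Finitely many advisers have prior $\pi$ and total losses $L_t(\cdot)$. In each period their losses lie in an interval of length 1. Let $\eta_1\ge\eta_2\ge\dots>0$, and in period $t$ mix the advisers with weights proportional to $\pi\exp(-\eta_tL_{t-1})$. For every $n$ and every set $E$ with $\pi(E)>0$, the total loss of the mixture is at most*

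$$\max_{E}L_n+\frac{\ln(1/\pi(E))}{\eta_n}+\frac18\sum_{t\le n}\eta_t.$$

**Proof.** Let $F_t(\eta)=-\eta^{-1}\ln\sum\pi\exp(-\eta L_t)$. By the power mean inequality this is nonincreasing in $\eta$. By Hoeffding's lemma the loss in period $t$ is at most $F_t(\eta_t)-F_{t-1}(\eta_t)+\eta_t/8$. Since $F_{t-1}(\eta_t)\ge F_{t-1}(\eta_{t-1})$ and $F_0=0$, the total is at most $F_n(\eta_n)+\sum\eta_t/8$. Now discard the advisers outside $E$ from the sum defining $F_n$. ∎

The uniform prior and $\eta_t=2\sqrt{(\ln K)/t}$ define $p_t$ and give (1). With $\eta_t=1/\sqrt t$ the last two terms are at most $(\ln(1/\pi(E))+1/4)\sqrt n$. This is less than $\sqrt n$ when $\pi(E)\ge1/2$.

**Lemma 2.** *The bet $q'$ is a distribution, and (2) holds.*

**Proof.** The weight not yet handed out is always at least $q_{k^*}W>0$, so the tickets never run out. Hence $0\le d_k<1$. Since $q_{k^*}\ge1/K$, the bet is a distribution. Both sides of the equality in (2) equal $\sum_{k\ne k^*}d_k(e(k^*)-e(k))$, which is at most $K$. ∎

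The next lemma says that a short list of rules can be made to fail in large part at the same moment. The setting resembles the chip games of Spencer and Winkler (1992). Gupta and Zhang (2025) prove an exponential bound of similar form for such a game with very many chips, whereas we need a fixed fraction of a few. The device of touching a function from below is borrowed from the theory of viscosity solutions (Crandall, Ishii and Lions 1992).

**Lemma 3.** *Let $B\ge\sqrt n$ and $4^{L+9}\le n/B$. For any $L\ge1$ deterministic rules there is a sequence of 0–1 errors on which at least $L/4$ of them have $R(n)>B/2$.*

**Proof.** Give $A_3,\dots,A_K$ error 1, and give $(A_1,A_2)$ the errors $(1,0)$ or $(0,1)$. After any history, let $\sigma_i=1$ if rule $i$ next selects $A_1$, and $\sigma_i=-1$ otherwise. Start from $x=0\in\mathbb R^L$, and move to $x+\sigma$ on $(1,0)$ and to $x-\sigma$ on $(0,1)$.

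After $t$ periods rule $i$ has total error at least $(t+x_i)/2$, while the best forecaster has at most $t/2$. So its regret is at least $x_i/2$. It is enough to reach, at some $t\le n$, a point with at least $L/4$ coordinates above $B$, since all errors can be set to zero afterwards. Suppose that no such point can be reached.

Let $\Phi$ be the standard normal distribution function, and put

$$\Psi(z,\tau)=\frac1L\sum_i\Phi(z_i/\sqrt\tau).$$

Write $\partial_\sigma$ for the derivative along $\sigma$. For every $\sigma\in\{\pm1\}^L$ and $\tau\ge1$,

$$\partial_\sigma^2\Psi=2\,\partial_\tau\Psi,\qquad|\partial_\sigma^2\Psi|\le1/4.\tag{4}$$

Let $\mu=1/36000$. For $y$ in the cube $Q=(-3,-2)^L$ define

$$V(y)=\max\Big\{\Psi(x/B+y,\tau)-\mu\tau-\frac tn\Big\}.$$

The maximum is over $\tau\in[1,3600]$ and all histories of length $t\le n$, with $x$ the point reached. The function $V$ is continuous. The empty history with $\tau=3600$ shows that $V\ge\Phi(-0.05)-0.1\ge0.38$.

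Fix $y$ and a maximizer. Let $\psi$ be the expression in braces as a function of $y$, with the maximizer held fixed. Then $\psi\le V$ on $Q$, with equality at $y$. We need two facts about $\psi$.

First, the maximizer has $\tau>1$, because at $\tau=1$ our supposition gives $\Psi\le\frac14+\frac34\Phi(-1)<0.37$. Therefore $\partial_\tau\Psi\ge\mu$ at the maximizer, and by (4),

$$\partial_\sigma^2\psi(y)\ge2\mu\quad\text{for every sign vector }\sigma.\tag{5}$$

Second, the maximizer has $t<n$, because $\Psi<1$. So for some sign vector $\sigma$, both $x+\sigma$ and $x-\sigma$ can be reached at time $t+1$. Neither gives a larger value. By Taylor's theorem and (4), $\pm\partial_\sigma\psi(y)/B-1/(8B^2)-1/n\le0$. Hence

$$|\partial_\sigma\psi(y)|\le\epsilon:=2B/n\quad\text{for some sign vector }\sigma.\tag{6}$$

Let $E_\sigma$ be the set of $y$ at which some maximizer satisfies (6) with this $\sigma$. These sets are closed in $Q$ and cover it. We show that they are too small to do so.

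On any segment $y+\theta\sigma$ in $Q$, the function $V(y+\theta\sigma)-\mu\theta^2/2$ is convex. If it were not, then after subtracting a linear function it would have an interior maximum. The same would hold with $V$ replaced by the $\psi$ that touches it there, contradicting (5).

The slope of a function touching a convex function from below is a subgradient, and subgradients are nondecreasing. So if $\theta_1<\theta_2$ both give points of $E_\sigma$, then $\mu(\theta_2-\theta_1)\le2\epsilon$.

Lines in direction $\sigma$ enter $Q$ through $L$ faces of unit area. On each face the map $(y_0,\theta)\mapsto y_0+\theta\sigma$ has Jacobian of absolute value 1. Thus $E_\sigma$ has volume at most $2\epsilon L/\mu$. Summing over $\sigma$,

$$1\le2^L\cdot2\epsilon L/\mu\le144000\cdot4^LB/n<1,$$

a contradiction. ∎

**Theorem 1.** *For fixed $K\ge2$ and $1/2\le s<1$, order $n^s$ in probability is affordable if and only if $h(n)-\log\log n\to\infty$. In that case order $\sqrt n$ is attained uniformly over error sequences.*

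**Proof.** We first establish (3), for which we may assume $\lambda>8$. Fix $t$. Let $P$ and $Q_g$ be the total errors of $p$ and $q^g$ through period $t$. Write the total rounding loss of group $g$ as $K^2v_g\sqrt t$. By (2), $v_g\le\sqrt t$. By Lemma 1, $Q_g\le P+\sqrt t$. Using (2) again,

$$\text{total error of the bet of group }g\ \le\ P+(1-v_g)\sqrt t.\tag{7}$$

The weight $w_i$ is the one Lemma 1 gives to the second of two advisers with equal priors and losses $0$ and $-z_i$. So the total of $w_iz_i$ through period $t$ is at least $x_i^+-\sqrt t$, where $x_i$ now includes period $t$. Summing over the group,

$$\sum_{i\in g}x_i^+\le(K^2v_g+G)\sqrt t.\tag{8}$$

Call a ticket *bad* if its total error $Q_g+x_i$ exceeds $P+(\lambda+1)\sqrt t$. By (1) it suffices to count bad tickets.

If $v_g\le\lambda$, a bad ticket has $x_i>\lambda\sqrt t$. By (8) the group has at most $K^2+G/\lambda$ of them.

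Divide the other groups into classes $v<v_g\le2v$, where $v=\lambda,2\lambda,4\lambda,\dots$. At most $\log t$ classes are nonempty. Set aside the first $\lceil2r\exp(-v/4)\rceil$ groups of each class, or the whole class if it is smaller. Since $\exp(-v/4)\le1.5/v$, at most $\log t+6r/\lambda$ groups are set aside.

A remaining group $g$ in class $v$ puts prior weight at least $\exp(-v/4)$ on the bets of earlier groups in its class. By (7) and Lemma 1,

$$Q_g\le P+(1-v+v/4+1/4)\sqrt t\le P-v\sqrt t/2.$$

Its bad tickets therefore have $x_i>v\sqrt t/2$. By (8) there are at most $4K^2+2G/\lambda$ of them. Adding the counts and dividing by $rG$ gives (3).

Now suppose that $2^{h(n)}/\log n\to\infty$. Start TM afresh in each period $N_j=2^{2^j}$, with $r_jG_j=2^{h(N_j)}$. The factors can be chosen so that $G_j\to\infty$ and $r_j/\log N_j\to\infty$. The $j$th run lasts fewer than $N_j^2$ periods, so the last two terms of (3) tend to zero with $j$.

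For $N_j\le n<N_{j+1}$, the regret $R(n)$ is at most the regret of the current run, plus that of the previous run, plus $N_{j-1}\le\sqrt n$. Hence

$$\Pr\big(R(n)>(2\lambda+3+2\sqrt{\ln K})\sqrt n\big)\le16/\lambda+o(1),$$

uniformly in the errors. As $R(n)\le n$ covers small $n$, this proves sufficiency.

Conversely, suppose that $2^{h(n)}\le c\log n$ for infinitely many $n$. Fix a rule with budget $h$, and fix $s<s'<1$. Given the errors for the first $n_0$ periods, choose such an $n$, very large compared with $n_0$. Apply Lemma 3 to the next $n-n_0$ periods, with $B=n^{s'}$ and

$$L=\min\{2^{h(n)},\ \lfloor(1-s')(\log n)/3\rfloor\}$$

of the tickets. With probability at least $L2^{-h(n)}/4$, which is bounded away from zero, $R(n)>B/2-n_0\ge n^{s'}/4$. Repeating the construction gives one sequence on which this holds for infinitely many $n$. ∎

Theorem 2 needs two more lemmas. The first uses the product weights of Cesa-Bianchi, Mansour and Stoltz (2007), with a lopsided prior as in Even-Dar et al. (2008).

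**Lemma 4.** *Suppose at most $M$ tickets join a pool. Let $S(t)\le Kt$ be its total rounding loss through period $t\le n$. The number of tickets expelled by then is at most $M\exp(-a^2/n)+S(t)/a$.*

**Proof.** Let $\eta=a/n$, and freeze $u_i$ on expulsion. In each period $\ln(1+u_i)$ grows by $\ln(1+\eta w_iz_i)\le\eta w_iz_i$. So

$$\sum_i\ln(1+u_i)\le M\exp(-a^2/n)+\eta S(t).$$

For $|v|\le1/2$ we have $\ln(1+v)\ge v-v^2$. An expelled ticket therefore has $\ln u_i\ge-\eta a+3\eta a-\eta^2n=\eta a$. Divide by $\eta a$, which is at least 1. ∎

**Lemma 5.** *Let $1\le b\le n/32$ and $L\le Kn/(16b)$. For any $L$ deterministic rules there is a sequence of 0–1 errors on which at least $L/8$ of them have $\max_{t\le n}R(t)>b$.*

**Proof.** We may assume $L\ge K$. Otherwise, list each rule $\lceil K/L\rceil$ times. This gives fewer than $2K\le Kn/(16b)$ entries and preserves proportions.

Let $x_i$ be the total error of rule $i$ minus the mean of the forecasters' total errors. Its regret is at least $x_i$. Call an integer *awkward* if its remainder modulo $K$ lies in $[K/4,3K/4]$. At least $(K-1)/2\ge K/4$ remainders qualify, so at least $L/8$ of the integers $1,\dots,L$ are awkward.

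Keep a list, initially of all the rules. At the start and after each period, strike off one at a time the rules with $x_i>b$. Then strike off others, one at a time, until the length $l$ is awkward or zero. If $l_k$ of the listed rules next select $A_k$, give $A_k$ error 1 when $l_k>l/K$ and error 0 otherwise. While the list is nonempty, the sum of its $x_i$ grows in each period by

$$\sum_k(l_k-l/K)^+=\tfrac12\sum_k|l_k-l/K|\ge K/8.$$

Freeze each $x_i$ when it is struck off, so that it is at most $b+1\le2b$. If a rule were still listed after period $n$, it would have $x_i\le b$, and then $Kn/8\le\sum_ix_i<2bL\le Kn/8$. So the list empties, and its length passes through every value from $L$ to 1. A rule struck from a list of awkward length has $x_i>b$. ∎

**Theorem 2.** *For $0<\delta<1/8$ and $4\sqrt{n\ln(2K/\delta)}\le b\le n/32$, we have $-8\le H-\log(Kn/(b\delta))\le4$.*

**Proof.** Use the Modified Ticket Method with $a=b/4$ and $M\ge8Kn/(b\delta)$ tickets. By (1), a ticket that is never expelled has regret at most $3a+\sqrt{n\ln K}\le b$ throughout. By Lemma 4 the fraction expelled is at most $\exp(-a^2/n)+Kn/(aM)\le\delta$. This gives the upper bound.

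For the lower bound let $L=\lfloor Kn/(16b)\rfloor\ge Kn/(32b)$. If $2^H\le L$, Lemma 5 gives failure probability at least $1/8>\delta$. So $2^H>L$, and applying the lemma to $L$ of the tickets gives $\delta\ge L2^{-H}/8$. ∎

The two almost sure lower bounds share one construction.

**Lemma 6.** *Let $0=n_0<n_1<\cdots$ and $\max(1,n_{i-1})\le c_i\le n_i/128$. Suppose that $\sum_i n_i2^{-h(n_i)}/c_i=\infty$. For any rule with budget $h$ there is a sequence of 0–1 errors on which, almost surely, for infinitely many $i$, some $t\in(n_{i-1},n_i]$ has $R(t)>c_i$.*

**Proof.** We mark tickets as we proceed, and extensions of a ticket inherit its mark. The $i$th stage consists of the periods $(n_{i-1},n_i]$ and has length at least $n_i/2$. In it apply Lemma 5, with $b=2c_i$, to $L_i=\lfloor n_i/(32c_i)\rfloor$ unmarked tickets of length $h(n_i)$, or to all of them if there are fewer. Mark those whose regret within the stage exceeds $2c_i$ at some time. At that time they have $R(t)>2c_i-n_{i-1}\ge c_i$.

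The probability $u$ of being unmarked falls by at least $\frac18\min(u,L_i2^{-h(n_i)})$. Since $L_i\ge n_i/(64c_i)$, divergence of the series makes $u$ tend to zero from any starting stage.

End the $k$th sweep when $u<2^{-k}$, erase the marks, and begin another. By the Borel–Cantelli lemma, almost every sequence of tosses is marked in all but finitely many sweeps. ∎

From now on *block $m$* means the periods $2^m\le t<2^{m+1}$. In it we use $M_m=2^{h(2^m)}$ tickets. The *excess* of a ticket is its error minus that of $p$, which is never restarted. What the rule does in finitely many early blocks is immaterial.

**Theorem 3.** *For fixed $K\ge2$, being better is affordable if and only if $h(n)\to\infty$, and being almost surely better if and only if $\sum_n2^{-h(n)}/n<\infty$.*

**Proof.** By Cauchy condensation, the series converges exactly when $\sum_m1/M_m$ does. In block $m$ use a new pool that rounds $p$, with $a=\epsilon_m2^m$, where $\epsilon_m\ge2^{-m/4}$ and $\epsilon_m\to0$. By Lemma 4 the probability of expulsion is at most

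$$\pi_m=\exp(-2^{m/2})+K/(\epsilon_mM_m).$$

If $h\to\infty$, take $\epsilon_m=\max(2^{-m/4},M_m^{-1/2})$. Then $\pi_m\to0$, and

$$E\,R(n)^+\le O(1)+\sqrt{n\ln K}+\sum_{2^m\le n}(3\epsilon_m+\pi_m)2^m=o(n).$$

So the rule is better. Example 1 gives the converse.

If $\sum1/M_m<\infty$, let $\epsilon_m$ tend to zero so slowly that $\sum\pi_m<\infty$. Almost surely there are finitely many expulsions, and $R(n)^+=o(n)$.

If $\sum1/M_m=\infty$, then $\sum1/M_{7i}=\infty$ by monotonicity. Lemma 6 with $n_i=2^{7i}$ and $c_i=n_i/128$ gives $R(t)>t/128$ infinitely often, almost surely. ∎

**Theorem 4.** *For fixed $K\ge2$ and a rate $b$, order $b(n)$ almost surely is affordable if and only if $\sum_jY_j<\infty$.*

**Proof.** Write $b_m=b(2^m)$. *Window $j$* consists of the blocks $m_j\le m<m_{j+1}$.

Suppose that $\sum Y_j=\infty$. Then the sum diverges over the even $j$ or over the odd $j$. In successive windows of that parity choose the $m$ that attains $Y_j$, and call the numbers $2^m$ so obtained $n_1,n_2,\dots$. The definition of the windows gives $b(n_i)>n_{i-1}$.

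Let $c_i=\kappa_ib(n_i)$, where $\kappa_i\ge1$ tends to infinity so slowly that $c_i=o(n_i)$ and the series in Lemma 6 still diverges. After dropping finitely many terms, that lemma gives $\limsup R(t)/b(t)=\infty$ almost surely.

Now suppose that $\sum Y_j<\infty$. We describe the rule in window $j$, for large $j$. Put $N=2^{m_j}$. In this window $b_m\le N\le2^m$. Since $b_{m+1}\ge\sqrt2\,b_m$, sums over the window satisfy

$$\sum_m N/2^m\le2,\qquad\sum_m\sqrt{b_m/N}\le7.\tag{9}$$

Every pool used in block $m$ will have horizon $2^m$ and an allowance $a$ with $2b_m\le a=o(2^m)$. So Lemma 4 applies, and $\exp(-a^2/2^m)=O(m^{-4})$. Certain tickets will be declared *lost*.

*First phase.* In each block open a lower and an upper pool, both with allowance $2b_m$. All tickets start in the lower pool. Those expelled from it join the upper pool, and those expelled from the upper pool are lost.

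The upper pool rounds $p_t$, producing a bet. The lower pool then rounds the mixture of $p_t$ and this bet given by Lemma 1, with equal priors and $\eta_t=1/\sqrt t$, where time is counted from the start of the block. Let $S$ be the rounding loss of the upper pool so far in the block. By (2), the excess of the mixture within the block is at most $b_m-S^+/K^2$. The first phase ends as soon as $S\ge42K^2N$, or when the window ends.

During this phase $S\le42K^2N+K$. By Lemma 4, the probability of being lost in block $m$ is $O(m^{-4}+y_mN/2^m)$. At all times, a ticket that is not lost has excess within the block at most

$$(6b_m+1)+b_m+6b_m\le14b_m.$$

If $S$ reaches $42K^2N$ in block $m$, also declare lost every ticket that has left the lower pool in that block. By Lemma 4 these have probability $O(m^{-4}+y_m)$. This happens at most once in the window. At that moment every other ticket has excess within the block at most $14b_m-42N$.

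*Second phase.* In the rest of that block, and in each later block of the window, use one new pool that rounds $p$ with allowance $2\sqrt{b_mN}$. Expelled tickets are lost. In block $m$ they have probability $O(m^{-4}+y_m\sqrt{b_m/N})$. By (9), a ticket that is never expelled accumulates excess at most

$$\sum_m6\sqrt{b_mN}\le42N$$

in this phase. This is cancelled by the $42N$ it won at the end of the first phase.

Adding the probabilities and using (9), the chance of being lost somewhere in window $j$ is $O(Y_j+\sum m^{-4})$, with the sum over that window. This is summable in $j$. Almost surely, then, the tosses are lost in only finitely many windows. In that event (1) gives

$$R(n)\le O(1)+\sqrt{n\ln K}+14\sum_{2^m\le n}b_m=O(b(n)).\qquad∎$$
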